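# THE POWER OF AVERAGED SUBGRADIENTS: CONVEX MINIMIZATION FROM EXACT LINEAR MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization over the unit ball of a convex 1-Lipschitz function on $\mathbb R^n$ by randomized methods which use exact linear measurements of it, such as integrals of its values or of its subgradients. Each real number obtained counts as one measurement, and all other computation is free. We prove that $O(n/\varepsilon)$ Gaussian averages of directional derivatives give expected error $\varepsilon$, whereas nearly $n/\varepsilon^2$ function values are known to be necessary when $\varepsilon\ge n^{-1/2}$. For large $n$ and $\exp(-n^{1/300})\le\varepsilon\le n^{-4}$, we show that the optimal number of measurements is, up to constant factors, $n^2\ln(1/\varepsilon)/\ln n$. This is smaller by a factor of order $\ln n$ than the number used by the center of gravity method. The lower bound holds for arbitrary adaptively chosen linear functionals.

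**Keywords:** Convex optimization, Averaged subgradient, Linear information, Oracle complexity.

**Mathematics Subject Classifications 2020:** 90C25, 90C60, 65Y20, 68Q17

## 1. Introduction

This paper asks how many integrals must be evaluated in order to minimize a convex, possibly nondifferentiable, function. The problem is

$$\min f(x)\quad\text{such that}\quad x\in S, \tag{1.1}$$

under the following conditions:

(i) The function $f$ belongs to the class $\mathcal F_n$ of convex 1-Lipschitz functions on $\mathbb R^n$;

(ii) The set $S$ is a known nonempty closed convex subset of the Euclidean unit ball $\mathbb B$.

An *$\varepsilon$-solution* is a point $x\in S$ with $f(x)\le\min_Sf+\varepsilon$.

Butnariu and Resmerita [3] proposed averaged subgradient methods, in which multiple integrals take the place of the usual optimization subproblems. They proved convergence, and their low-dimensional experiments suggested a geometric rate. Their proposal raises two questions. Can integration make convex minimization faster than pointwise information allows? What is the best rate that it can give?

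We study these questions in the model of general linear information [18]. A *measurement* is the exact value $\Lambda(f)$ of a real linear functional on the span of $\mathcal F_n$. No continuity is required. Examples are function values, directional derivatives, and the averages

$$\int f(y)\,\omega(y)\,dy,\qquad \int\langle\nabla f(y),\omega(y)\rangle\,dy,$$

with a scalar or a vector weight $\omega$. A *method* chooses each functional, and finally its output, from a random seed and the preceding answers. We assume that the output, and the value of each chosen functional on any fixed function, depend measurably on these data. Let $N(n,\varepsilon)$ be the least number of measurements with which some method finds an $\varepsilon$-solution with probability at least $1/2$, for $S=\mathbb B$ and every $f\in\mathcal F_n$.

Linearity is a real restriction. It excludes the integrals of positive parts used in [3], and our results do not concern those particular iterations. Some restriction is needed, since for large $\beta$ the barycenter of the density $e^{-\beta f}$ on $\mathbb B$ solves the problem with $n+1$ integrals.

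We prove that

$$N(n,\varepsilon)=O(n/\varepsilon)\qquad\text{for } 0<\varepsilon\le1, \tag{1.2}$$

and that, for all sufficiently large $n$,

$$N(n,\varepsilon)=\Theta\!\left(\frac{n^2\ln(1/\varepsilon)}{\ln n}\right)\qquad\text{for } \exp(-n^{1/300})\le\varepsilon\le n^{-4}. \tag{1.3}$$

Estimate (1.2) follows from Theorem 1, and (1.3) combines Theorems 2 and 3. In particular, for each fixed $a\ge4$ and large $n$, accuracy $n^{-a}$ costs $\Theta(an^2)$ measurements, with absolute constants and no logarithmic factor.

Estimate (1.2) gives an almost quadratic gain in the dependence on $\varepsilon$. For small $\varepsilon\ge n^{-1/2}$, randomized methods need $\Omega(n/(\varepsilon^2\ln(1/\varepsilon)))$ function values, by a theorem of Zhang, Zhang, Qi and Lin [20]. Methods which read whole subgradients need $\Omega(\varepsilon^{-2})$ of them, that is, $\Omega(n/\varepsilon^2)$ real numbers [1], [13]. The closest earlier result is the randomized smoothing method of Duchi, Bartlett and Wainwright [6]. With exact averages it uses $O(n^{1/4}/\varepsilon)$ averaged subgradients, or $O(n^{5/4}/\varepsilon)$ measurements. Our method is an accelerated random search of the kind studied in [11] and [14]. Yue, Yang, Fang and Lin [19] showed that, for smooth functions, such searches can benefit from a small Hessian trace. We use a step rule which needs only a bound on the Laplacian, and Gaussian averaging supplies this bound.

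At high accuracy the reference point is the center of gravity method. It uses $O(n\ln(1/\varepsilon))$ subgradients, which is optimal for $\varepsilon\le1/n$ [13] and amounts to $O(n^2\ln(1/\varepsilon))$ real numbers. The methods of [12] and [16], based on function values, lose further logarithmic factors. Thus, in the range of (1.3), averaging saves a factor of order $\ln n$, and no linear information saves more. The method which achieves this contracts the averaging kernel along subspaces of large curvature. It is related to Shor's space dilation [17], to the covariance updates of Lattimore and György [9], and to randomized range finding [7].

Lower bounds for exact function values were proved by Kerger [8], in [20], and by Dorn et al. [5]. In the range of (1.3), none of them exceeds order $n^2$. Our starting point is that one ill-conditioned quadratic costs order $n^2$ real numbers. This is known for gradients [2] and for values [5], and the Appendix proves the form that we need. Nesting instances at successive scales is also a known device [5], [13]. The new difficulty is that an integral sees all scales at once. We overcome it by adding exponentially small random perturbations at every location and scale. Gaussian noise is used against exact adaptive measurements in a similar spirit in sparse recovery [15].

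Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\Delta$ for the Laplacian, and $Z$ for a standard Gaussian vector in $\mathbb R^n$. In Sections 3–5, $n$ exceeds a sufficiently large absolute constant.

## 2. Convergence analysis of the accelerated averaged subgradient method

We first remove the constraint. Let $\mathrm{pr}_S$ be the metric projection onto $S$, and put

$$f_1=\tfrac13\big(f+2\operatorname{dist}(\cdot,S)\big),\qquad f_1^*=\tfrac13\min_Sf.$$

Then $f_1\in\mathcal F_n$ and

$$f(\mathrm{pr}_Sx)-\min_Sf+\operatorname{dist}(x,S)\le3\big(f_1(x)-f_1^*\big). \tag{2.1}$$

Hence $f_1^*$ is the global minimum of $f_1$, and it is attained in $\mathbb B$. Since $S$ is known, a measurement of $f_1$ costs one measurement of $f$.

Both of our methods use the following *search procedure*. Its data are a differentiable $\mu$-strongly convex function $\Phi$, a number $\tau\ge\mu$, a parameter $\ell\in\{1,\infty\}$ and a point $y^0$.

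**Step 0:** Put $u^0=y^0$ and $\alpha=\sqrt{\mu/(6(n+2)\tau)}$.

**Step (k+1):** (a) Put $x^k=(y^k+\alpha u^k)/(1+\alpha)$. Draw independently a standard Gaussian vector $w$ and a uniformly distributed unit vector $v$. Measure

$$a=\langle\nabla\Phi(x^k),w\rangle,\qquad b=\langle\nabla\Phi(x^k),v\rangle.$$

(b) Put $s=\sqrt n\min\{|a|/(4\tau),\ell\}$ and

$$y^{k+1}=x^k-s\operatorname{sgn}(b)\,v,\qquad u^{k+1}=(1-\alpha)u^k+\alpha x^k-\frac{\alpha}{\mu}\,a\,w.$$

The *Accelerated Averaged Subgradient Method* (AASM) applies this procedure to the functions

$$\Phi_j(x)=\mathbb E f_1\Big(x+\frac{\delta_j}{\sqrt n}Z\Big)+\frac{\delta_j}{2}|x|^2,\qquad\delta_j=2^{-j}.$$

It starts from $\bar y_0=0$. For $j=1,2,\dots$, it performs $\lceil3/\alpha\rceil$ steps with

$$\Phi=\Phi_j,\quad\mu=\delta_j,\quad\tau=2n/\delta_j,\quad\ell=\infty,\quad y^0=\bar y_{j-1},$$

and takes the last point $y^k$ as $\bar y_j$. As soon as $6\delta_j\le\varepsilon$, it returns $\mathrm{pr}_S\bar y_j$. Apart from known terms, each of its measurements is a Gaussian average of a directional derivative of $f$.

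**Theorem 1.** *If conditions* (i) *and* (ii) *hold and $0<\varepsilon\le1$, then the AASM makes at most $Cn/\varepsilon$ measurements, and its output $\hat x\in S$ satisfies $\mathbb Ef(\hat x)\le\min_Sf+\varepsilon$.*

**Proof:** We begin with the search procedure. Call a point $x$ *regular* if $|\nabla\Phi(x)|\le\tau\ell$ and

$$\mathbb E_v\Phi(x+sv)\le\Phi(x)+\frac{\tau s^2}{2n}\qquad\text{for } 0\le s\le\ell\sqrt n. \tag{2.2}$$

Let $z$ be the minimizer of $\Phi$, and put

$$V_k=\Phi(y^k)-\Phi(z)+\frac\mu2|u^k-z|^2.$$

Strong convexity gives $V_0\le2(\Phi(y^0)-\Phi(z))$.

**Claim 1.** If $x^k$ is regular, then the expectation of $V_{k+1}$, given the preceding steps, is at most $(1-\alpha)V_k$.

Omit the index $k$ and put $g=\nabla\Phi(x)$. The function $\mathcal D(e)=\Phi(x+e)-\Phi(x)-\langle g,e\rangle$ is nonnegative, so

$$\Phi(y^{k+1})\le\Phi(x)-s|b|+\mathcal D(sv)+\mathcal D(-sv).$$

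The length $s$ is independent of $v$. By (2.2), the last two terms have total expectation at most $\tau\mathbb Es^2/n\le|g|^2/(16\tau)$. Also $\mathbb E|b|\ge|g|\sqrt{2/(\pi n)}$. Since $\ell\ge|g|/\tau$,

$$\mathbb Es\ge\frac{\sqrt n\,|g|}{4\tau}\,\mathbb E\min\{|Z_1|,4\}\ge0.79\,\frac{\sqrt n\,|g|}{4\tau}.$$

It follows that

$$\mathbb E\Phi(y^{k+1})\le\Phi(x)-\frac{|g|^2}{12\tau}. \tag{2.3}$$

Put $p=(1-\alpha)u+\alpha x$. The vector $aw$ has mean $g$ and second moment $(n+2)|g|^2$. By the choice of $\alpha$,

$$\frac\mu2\mathbb E|u^{k+1}-z|^2=\frac\mu2|p-z|^2-\alpha\langle g,p-z\rangle+\frac{|g|^2}{12\tau}. \tag{2.4}$$

Here $|p-z|^2\le(1-\alpha)|u-z|^2+\alpha|x-z|^2$. Moreover, $\alpha(p-z)=(1-\alpha)(x-y)+\alpha(x-z)$, and therefore

$$-\alpha\langle g,p-z\rangle\le(1-\alpha)\big(\Phi(y)-\Phi(x)\big)+\alpha\Big(\Phi(z)-\Phi(x)-\frac\mu2|x-z|^2\Big).$$

Adding (2.3) and (2.4) proves Claim 1.

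Gaussian integration by parts gives

$$\Delta\,\mathbb Ef_1(x+rZ)=r^{-1}\mathbb E\langle\nabla f_1(x+rZ),Z\rangle\le\sqrt n/r.$$

Hence $\Delta\Phi_j\le n/\delta_j+n\delta_j\le\tau$. The function $\Phi_j-\tau|\cdot-x|^2/(2n)$ is then superharmonic, which yields (2.2). So all points are regular in the AASM.

The function $r\mapsto\mathbb Ef_1(x+rZ)$ is convex and even. Consequently $f_1\le\Phi_j\le\Phi_{j-1}$. Evaluation at a minimizer of $f_1$ gives $\min\Phi_j\le f_1^*+\frac32\delta_j$. We show by induction that

$$\mathbb E\Phi_j(\bar y_j)\le f_1^*+2\delta_j.$$

For $j=0$ this follows from the Lipschitz condition. If it holds for $j-1$, then stage $j$ starts with $\mathbb EV_0\le8\delta_j$. By Claim 1, it ends with $\mathbb EV_k\le8e^{-3}\delta_j<\delta_j/2$, which completes the induction.

By (2.1), the expected error of the output is at most $6\delta_j\le\varepsilon$. Stage $j$ makes $O(n/\delta_j)$ measurements, and these numbers sum to $O(n/\varepsilon)$. $\square$

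## 3. Convergence analysis of the averaged subgradient method with contractions

Let $\exp(-n^{1/300})\le\varepsilon\le1/n$, and put

$$\eta=\varepsilon/6,\qquad L=\ln(n/\eta),\qquad R=n^{9/8},\qquad M=n^{1/20}.$$

Then $\ln n\le L\le2n^{1/300}$ and $L\le3\ln(1/\varepsilon)$. We work with

$$f_2(x)=\mathbb Ef_1(x+\eta Z/\sqrt n),\qquad f_2^*=\min f_2.$$

This function is smooth, convex and 1-Lipschitz. It satisfies $f_1\le f_2\le f_1+\eta$ and $\|\nabla^2f_2\|\le\sqrt n/\eta$. Also $f_2(0)\le f_2^*+2$, and (2.1) shows that $\{f_2\le f_2^*+4\}\subseteq16\,\mathbb B$.

The averaging kernel is the law of $Y=\sqrt T\,Z$, where $T-1$ is exponentially distributed with mean one and is independent of $Z$. The *Averaged Subgradient Method with Contractions* (ASMC) maintains a point $x$, a matrix $A$ which shapes the kernel, and an error bound $\delta$.

**Step 0:** Put $x=0$, $A=n^{-1/2}I$ and $\delta=4$.

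**Step (k+1):** If $\delta\le\eta$, return $\mathrm{pr}_Sx$. Otherwise define, for the duration of this step,

$$\varphi(\zeta)=\frac{f_2(x+A\zeta)-f_2^*}{\delta},\qquad G(\zeta)=\mathbb E\varphi(\zeta+Y).$$

(a) By the procedure of Claim 3 below, find $\xi$ such that

$$G(\xi)\le G(0),\qquad|\nabla G(\xi)|\le\frac1{8R}. \tag{3.1}$$

Replace $x$ by $x+A\xi$. Measure the trace $h$ of $H=\nabla^2G(\xi)$.

(b) If $h\le1/(16L)$, replace $\delta$ by $\delta/2$.

(c) If $h>1/(16L)$, use the procedure of Claim 4 to find an orthogonal projection $P$, of some rank $d\ge1$, such that

$$H\succeq\beta_dP,\qquad\text{where }\beta_d=\frac{h}{33\,d\ln^2(en)}. \tag{3.2}$$

Replace $A$ by $A\big(I-(1-M^{-1})P\big)$.

The method uses only derivatives of $G$ and comparisons of its values, so it does not need to know $f_2^*$. Each measurement is an integral of $f$ against a mixture of Gaussian densities, or against a derivative of such a mixture.

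**Theorem 2.** *Suppose that conditions* (i) *and* (ii) *hold, that $n$ is sufficiently large, and that $\exp(-n^{1/300})\le\varepsilon\le1/n$. Then, with probability at least $1-2/n$, the ASMC returns an $\varepsilon$-solution after at most $Cn^2\ln(1/\varepsilon)/\ln n$ measurements.*

**Proof:** Since $\|A\|\le1$ and $\delta>\eta$ in every step performed, we have $\varphi\ge0$ and $0\le\Delta\varphi\le e^{2L}$. Put $K=\{\varphi\le1\}$. We shall show that, as long as the two auxiliary procedures succeed, every step begins with

$$G(0)\le1,\qquad\operatorname{diam}K\le R. \tag{3.3}$$

Initially $G(0)\le(2+\sqrt2)/4$ and $\operatorname{diam}K\le32\sqrt n$. Jensen's inequality gives $\varphi\le G$, so $K$ contains every point at which $G\le1$. It also contains a zero of $\varphi$.

**Claim 2.** Let $v$ be a uniformly distributed unit vector. For all $\xi,\zeta\in\mathbb R^n$ and $0\le s\le\sqrt n$,

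$$\Delta G\le2G,\qquad|\nabla G|\le2G,\qquad\mathbb E_vG(\xi+sv)\le G(\xi)\Big(1+\frac{2s^2}{n}\Big), \tag{3.4}$$

$$\varphi(\zeta)\ge G(\xi)+\langle\nabla G(\xi),\zeta-\xi\rangle-4L\,\Delta G(\xi)-\tfrac18. \tag{3.5}$$

Moreover, let $P$ be an orthogonal projection of rank $d\ge1$. Let $Y'$ be either $Y+b$ with $|b|\le1/L$, or $Y-\theta PY$ with $0\le\theta\le1/(20L\sqrt d)$. Then

$$\mathbb E\operatorname{tr}\big[P\nabla^2\varphi(\xi+Y')\big]\ge\tfrac13\Big(\operatorname{tr}\big[P\nabla^2G(\xi)\big]-e^{-2L}\Big). \tag{3.6}$$

To prove (3.4), put $\psi(t)=\mathbb E\varphi(\xi+\sqrt t\,Z)$. The heat equation and integration by parts give

$$\Delta G(\xi)=2\int_1^\infty\psi'(t)e^{1-t}dt=2G(\xi)-2\psi(1)\le2G(\xi).$$

Since $G$ is convex, its restriction $g$ to any line, parametrized by length, satisfies $g''\le4g$. Thus $e^{-2t}(g'+2g)$ is nonincreasing. It tends to zero as $t\to\infty$, because $g$ is Lipschitz. Hence $g'\ge-2g$ in every direction, which is the second inequality.

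The spherical mean $m(s)=\mathbb E_vG(\xi+sv)$ is nondecreasing. Its derivative is $s/n$ times the mean of $\Delta G$ over the ball $\xi+s\mathbb B$, so $m'(s)\le2s\,m(s)/n$. Therefore $m(s)\le G(\xi)e^{s^2/n}$, which gives the third inequality.

For (3.5), take expectations in the subgradient inequality for $\varphi$ at $\xi+Y$, and use

$$\mathbb E\langle\nabla\varphi(\xi+Y),Y\rangle=\mathbb E\big[T\Delta\varphi(\xi+Y)\big]\le4L\,\Delta G(\xi)+e^{2L}\,\mathbb E(T-4L)_+.$$

The last term equals $e^{1-2L}\le1/8$.

For (3.6), condition on $T$ and consider the logarithm of the ratio of the density of $Y'$ to that of $Y$, evaluated at $Y$. In the first case it equals

$$\langle b,Z\rangle/\sqrt T-|b|^2/(2T).$$

This is at least $-1$ unless $\langle b,Z\rangle<-|b|\sqrt{8L}$, an event of probability at most $e^{-4L}$. In the second case, with $t=(1-\theta)^{-2}-1\le3\theta$, it equals

$$\frac d2\ln(1+t)-\frac t2|PZ|^2\ge-\frac{dt^2}4-\frac t2\big(|PZ|^2-d\big).$$

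We use the bound $\mathbb P(\chi_d^2\ge d+2\sqrt{dy}+2y)\le e^{-y}$ from [10, Lemma 1]. It shows that $|PZ|^2-d\le12L\sqrt d$ outside an event of probability at most $e^{-4L}$. The logarithm is then again at least $-1$. Since the integrand in (3.6) lies between $0$ and $e^{2L}$, Claim 2 follows.

**Claim 3.** If (3.3) holds, then a point satisfying (3.1) can be found with $O(\sqrt n\,R\ln^2n)$ measurements and with failure probability at most $n^{-2}$.

Apply the search procedure with

$$\Phi=G+\frac\mu2|\cdot|^2,\quad\mu=\frac1{16R^2},\quad\tau=121,\quad\ell=1,\quad y^0=0.$$

Then $0\le\Phi(z)\le1$, $|z|\le\sqrt{2/\mu}$ and $V_0\le2$.

Suppose that $V_k\le10$. Then $G(y^k)\le11$, and both $y^k$ and $u^k$ are within $\sqrt{20/\mu}$ of $z$. Hence $\mu|x^k|\le1$ and $|x^k-y^k|\le2\alpha\sqrt{20/\mu}\le1/2$. By (3.4), $G(x^k)\le11e<30$. A second use of (3.4), together with $n\mu\le1$, shows that $x^k$ is regular.

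By Claim 1, the process $(1-\alpha)^{-k}V_k$, stopped when $V_k$ first exceeds $10$, is a nonnegative supermartingale. By the maximal inequality, it never exceeds $10$ with probability at least $4/5$. In this event $V_k\le n^{-4}$ after $\lceil5\alpha^{-1}\ln n\rceil=O(\sqrt n\,R\ln n)$ steps.

Make $\lceil2\ln n\rceil$ independent runs. Among their last points $y^k$ and the origin, let $\xi$ be one with the least value of $\Phi$. Then $G(\xi)\le G(0)$, and so $|\xi|\le R$. With probability at least $1-n^{-2}$, we also have $\Phi(\xi)\le\Phi(z)+n^{-4}$.

By (3.4), $|\nabla\Phi(\xi)|\le3$, and $\nabla^2\Phi\preceq16I$ on $\xi+\mathbb B$. Comparing $\Phi$ at $\xi$ and at $\xi-\nabla\Phi(\xi)/16$ gives $|\nabla\Phi(\xi)|^2\le32n^{-4}\le(16R)^{-2}$. Thus $|\nabla G(\xi)|\le1/(16R)+\mu R=1/(8R)$, which proves Claim 3.

**Claim 4.** With probability at least $1-n^{-2}$, a projection satisfying (3.2) can be found with $O(n(d+\ln n))$ measurements, where $d$ is its rank.

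Draw standard Gaussian vectors $\omega_1,\omega_2,\dots$ and measure the products $H\omega_j$. Each product costs $n$ measurements. Stop at the first $j$ for which the span of $\omega_1,\dots,\omega_j$ contains a subspace $W$, of dimension $d\ge1$ with $j\le100(d+\ln n)$, such that

$$|H\omega|^2>\beta_d\langle H\omega,\omega\rangle\qquad\text{for all }\omega\in W\setminus\{0\}. \tag{3.7}$$

This condition can be checked from the products already measured. Let $P$ be the projection onto $HW$, which has dimension $d$. If $\omega\in W$ and $|H\omega|=1$, then for every $u$,

$$\langle H\omega,u\rangle^2\le\langle H\omega,\omega\rangle\langle Hu,u\rangle\le\langle Hu,u\rangle/\beta_d.$$

Maximizing over such $\omega$ gives (3.2).

It remains to show that the procedure stops. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$. Since $\sum_{q\le n}1/q\le\ln(en)$, some $q$ satisfies $q\lambda_q\ge h/\ln(en)$. Take $d=\lceil q/2\rceil$ and $j=16q+\lceil96\ln n\rceil\le100(d+\ln n)$. Write the matrix $\Omega=(\omega_1,\dots,\omega_j)$ in an eigenbasis of $H$, and let $\Omega_1$ consist of its first $q$ rows.

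The least singular value of $\Omega_1$ is at least $\sqrt j-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$ [4, Theorem II.13]. We take $t=\sqrt j/4$. Each row of $\Omega$ has squared norm at most $2j$ with probability at least $1-e^{-j/8}$. So, with probability at least $1-n^{-2}$,

$$|\Omega_1y|^2\ge j|y|^2/4\ \text{ on the row space of }\Omega_1,\qquad\operatorname{tr}(\Omega^\top H\Omega)\le2jh.$$

Fewer than $q/2$ eigenvalues of $\Omega^\top H\Omega$ then exceed $4jh/q$. The row space of $\Omega_1$ therefore has a $d$-dimensional subspace on which $\omega=\Omega y$ satisfies

$$|H\omega|^2\ge\lambda_q^2\,j|y|^2/4,\qquad\langle H\omega,\omega\rangle\le4jh|y|^2/q.$$

Since $q\lambda_q^2/(16h)\ge h/(32d\ln^2(en))>\beta_d$, we obtain (3.7). This proves Claim 4.

**Claim 5.** Suppose that (3.1) and (3.3) hold. In case (b), $G(\xi)\le1/2$. In case (c), a contraction satisfying (3.2) lowers $G(0)$ by at least $c/(L^4\sqrt d)$ and increases $(\operatorname{diam}K)^2$ by at most $CM^2L^5Rd$.

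In case (b), apply (3.5) with $\zeta$ a zero of $\varphi$. Since $|\zeta-\xi|\le R$, we get $G(\xi)\le\frac18+\frac14+\frac18$.

In case (c), we have $H\succeq cP/(dL^3)$. The new value of $G(0)$ is $\Psi(1-M^{-1})$, where $\Psi(\theta)=\mathbb E\varphi(\xi+Y-\theta PY)$. Gaussian integration by parts gives

$$\Psi'(\theta)=-(1-\theta)\,\mathbb E\Big[T\operatorname{tr}\big(P\nabla^2\varphi(\xi+Y-\theta PY)\big)\Big].$$

This is nonpositive on $[0,1]$. By (3.6), it is at most $-c/L^3$ for $\theta\le1/(20L\sqrt d)$. As $\Psi(0)=G(\xi)\le G(0)$, the asserted decrease follows.

For the diameter, we first show that

$$\langle Hu,u\rangle\le CL^2R\qquad\text{whenever }u=\zeta-\xi,\ \zeta\in K. \tag{3.8}$$

If $|u|\le2$, this follows from $h\le2$. Otherwise put $\bar u=u/|u|$ and $\xi'=\xi+\bar u/L$. By (3.4), $G(\xi')\le2$ and $\Delta G(\xi')\le4$. Inequality (3.5) at $\xi'$ then gives $\langle\nabla G(\xi'),\zeta-\xi'\rangle\le18L$, and hence $\langle\nabla G(\xi'),\bar u\rangle\le36L/|u|$. By (3.1), $\langle\nabla G(\xi),\bar u\rangle\ge-1/|u|$. Integrating (3.6) along the segment from $\xi$ to $\xi'$, with the projection $\bar u\bar u^\top$, we obtain

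$$\frac{\langle H\bar u,\bar u\rangle-e^{-2L}}{3L}\le\langle\nabla G(\xi')-\nabla G(\xi),\bar u\rangle\le\frac{37L}{|u|}.$$

Since $|u|\le R\le e^{2L}$, this proves (3.8).

Consequently $|P(\zeta-\zeta')|^2\le CL^5Rd$ for all $\zeta,\zeta'\in K$. The new set $K$ is $(I+(M-1)P)(K-\xi)$, and this map increases a squared distance by $(M^2-1)|P(\zeta-\zeta')|^2$. Claim 5 is proved.

We now verify (3.3) by induction. The condition $G(0)\le1$ is preserved by Claim 5, and halving $\delta$ does not increase $\operatorname{diam}K$. Consider the beginning of a step, and let $\kappa$ be the sum of the ranks of the earlier contractions. The set $x+AK=\{f_2\le f_2^*+\delta\}$ contains a ball of radius $\eta$. By (3.3), $\|A^{-1}\|\le R/\eta$, and so

$$M^{-\kappa}\ge|\det A|\ge(\eta/R)^n.$$

Thus $\kappa\le40nL/\ln n$. Including the current step, the sum of the ranks is at most

$$41\,nL/\ln n. \tag{3.9}$$

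By Claim 5, the squared diameter after this step is at most

$$1024n+CM^2L^6nR\le1024n+Cn^{11/10+1/50}R\le R^2.$$

This completes the induction.

Finally, we count the measurements. There are $O(L)$ halvings. By (3.9), there are $O(Ln^{1/3})$ contractions with $d\ge n^{2/3}$. For each value of $\delta$, Claim 5 allows only $O(L^4n^{1/3})$ contractions with $d<n^{2/3}$. Hence the method stops after $O(L^5n^{1/3})\le n$ steps, unless an auxiliary procedure fails. The probability of such a failure is at most $2/n$. By Claims 3 and 4 and by (3.9), the total cost is

$$O\big(L^5n^{1/3}\cdot n^{13/8}L^2\big)+O\big(n^2L/\ln n\big).$$

The first term is $O(n^{47/24}L^7)=O(n^2)$. At termination $f_2(x)\le\mathbb Ef_2(x+AY)\le f_2^*+\eta$, so $f_1(x)\le f_1^*+2\eta$. By (2.1), the output is an $\varepsilon$-solution. $\square$

## 4. A lower bound for all methods based on linear measurements

The next result shows that, in the range of (1.3), no choice of linear functionals improves on the ASMC by more than a constant factor, even for smooth objectives. Call $f\in\mathcal F_n$ *admissible* if it is infinitely differentiable and has a 1-Lipschitz gradient.

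**Theorem 3.** *Let $n$ be sufficiently large, $e^{-n}\le\varepsilon\le n^{-4}$ and $S=\mathbb B$. Suppose that a method finds an $\varepsilon$-solution with probability at least $1/2$ for every admissible function. Then, in the worst case, it makes at least $cn^2\ln(1/\varepsilon)/\ln n$ measurements.*

**Proof:** Put

$$D=\frac{n(n+1)}2,\qquad\lambda=\frac{10^{-4}}{D},\qquad\gamma=5\cdot10^{-6},\qquad r=n^{-550}.$$

Let $\mathcal M$ be the set of symmetric matrices $Q$ with $0\preceq Q\preceq I$, and define

$$p_Q(x)=\tfrac12\langle(Q+\lambda I)x,x\rangle-\tfrac\lambda4x_1. \tag{4.1}$$

The minimizer $z_Q$ of $p_Q$ satisfies $|z_Q|\le1/4$.

We repeat the given method a constant number of times and keep the output with the least function value. Thus we may assume that it succeeds with probability at least $1-\gamma/8$ and makes exactly $m$ measurements. It suffices to bound $m$ from below, and we may assume that $m\le n^3$.

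For a polynomial $p$ of degree at most two, write $[p]=|p(0)|+|\nabla p(0)|+\|\nabla^2p\|$. Fix two smooth radial functions $\chi$ and $\rho$, with gradients and Hessians bounded in norm by absolute constants, as follows. The function $\chi$ takes values in $[0,1]$, equals $1$ on $\mathbb B$, and vanishes outside $2\mathbb B$. The function $\rho$ is convex, vanishes on $\frac12\mathbb B$, and satisfies

$$\nabla^2(\chi p+\rho)\succeq0\quad\text{on }\{1\le|x|\le2\},\quad\text{whenever }[p]\le5. \tag{4.2}$$

For this it suffices that the radial profile of $\rho$ have large first and second derivatives on $[1,2]$ and be affine on $[3,\infty)$.

The function $F_Q=\chi p_Q+\rho$ is convex and depends affinely on $Q$. It equals $p_Q$ on $\frac12\mathbb B$ and is at least $p_Q$ on $\mathbb B$. For a large absolute constant $C_0$, the function $F_Q/C_0$ is admissible. An $\varepsilon$-solution for it minimizes $p_Q$ within $C_0\varepsilon\le n^{-7/2}$. Part (a) of the Proposition in the Appendix gives $m>D/5$. This proves the theorem for $\varepsilon\ge n^{-4000}$.

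Now let $\varepsilon<n^{-4000}$, and let $J$ be the largest integer with $r^J\ge n^2\sqrt\varepsilon$. Then

$$J\le n,\qquad J-1\ge c\ln(1/\varepsilon)/\ln n. \tag{4.3}$$

We shall nest $J$ independent quadratics. Put $Q_0=I$, and let $Q_1,\dots,Q_J$ be independent and uniformly distributed on $\mathcal M$. For $1\le l\le J$, let $w_l$ be a point of $(r/\sqrt n)\mathbb Z^n$ nearest to $z_{Q_{l-1}}$, with a fixed rule for ties. Then $|w_l-z_{Q_{l-1}}|\le r/2$ and $|w_l|\le1/3$. Define

$$a_0=0,\qquad a_l=a_{l-1}+r^{l-1}w_l,\qquad B_l=a_l+\tfrac12r^l\mathbb B.$$

The balls $B_0,\dots,B_J$ are nested.

A *node of depth $l$* is a pair $\nu=(l,a)$ with $1\le l\le J$ and $a\in(r^l/\sqrt n)\mathbb Z^n\cap\frac25\mathbb B$. We call $a$ its center. Since $1/r$ is an integer, $\nu_l=(l,a_l)$ is a node. A function $\pi$ is placed at the node $\nu=(l,a)$ by the operator

$$(\mathcal T_\nu\pi)(x)=r^{2l}\pi\big((x-a)/r^l\big),$$

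which preserves bounds on the Hessian. Put $\rho_0(y)=\rho(y)\chi(y/n^3)$ and

$$\tilde p_l(y)=\frac{p_{Q_{l-1}}(w_l+ry)-p_{Q_{l-1}}(w_l)}{r^2},\qquad\Pi_l=\chi\,(p_{Q_l}-\tilde p_l)+\rho_0,$$

$$\bar f=F_{Q_0}+\sum_{l=1}^J\mathcal T_{\nu_l}\Pi_l.$$

**Claim 6.** The function $\bar f$ is convex and equals $F_{Q_0}$ outside $B_0$. On $B_0$ it satisfies $\frac\lambda2I\preceq\nabla^2\bar f\preceq CI$. Outside $B_J$ it exceeds its minimum by at least $\lambda r^{2J}/32$.

Since $\rho$ is convex and has bounded gradient and Hessian, the product rule gives $-Cn^{-3}I\preceq\nabla^2\rho_0\preceq CI$. Also $[\tilde p_l]\le3$ and $[p_{Q_l}]\le2$. Consider the function $\tilde p_l+\Pi_l$.

- On $\mathbb B$ it equals $p_{Q_l}+\rho$.
- On the shell $1\le|y|\le2$, its Hessian is at least $\nabla^2\tilde p_l\succeq\lambda I$, by (4.2).
- Outside $2\mathbb B$ it equals $\tilde p_l+\rho_0$.

So its Hessian lies between $\frac\lambda2I$ and $CI$ everywhere, and it coincides with $p_{Q_l}$ on $\frac12\mathbb B$.

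The support of $\mathcal T_{\nu_l}\Pi_l$ lies in $a_l+2n^3r^l\mathbb B\subset B_{l-1}$. We add the terms of $\bar f$ one at a time. By induction, the sum equals $\mathcal T_{\nu_l}\tilde p_l$ plus a constant on $B_{l-1}$ before term $l$ is added. Afterwards it has the stated Hessian bounds, and it equals $\mathcal T_{\nu_l}p_{Q_l}$ plus a constant on $B_l$. The minimizer of $\bar f$ is therefore $a_J+r^Jz_{Q_J}$. Its distance from the boundary of $B_J$ is at least $r^J/4$. This gives the last assertion on that boundary and, by convexity, beyond it. Claim 6 is proved.

A global measurement of $\bar f$ could reveal where the deep terms are located. To prevent this, we add noise at all nodes. Let $\mathcal V$ be the space spanned by $\rho_0$ and by the products of $\chi$ with the monomials of degree at most two. We declare these functions to be an orthonormal basis. Then $\dim\mathcal V\le n^2$, $|\Pi_l|\le n$, and $\sup\|\nabla^2\pi\|\le C|\pi|$ for $\pi\in\mathcal V$.

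Let $s=(s_\nu)$ be the array with $s_{\nu_l}=\Pi_l$ and all other entries zero. Let $\xi_\nu$ be independent standard Gaussian elements of $\mathcal V$, independent of the matrices. Define

$$\theta_\nu=s_\nu+\sigma\xi_\nu,\qquad\sigma=n^{-5n},\qquad\tilde f=F_{Q_0}+\sum_\nu\mathcal T_\nu\theta_\nu.$$

As $r^{-J}\le e^{n/2}$, there are at most $e^{n^2}$ Gaussian coordinates. With probability $1-o(1)$, all of them have modulus at most $2n$. A point belongs to at most $(4n^{7/2}+1)^n\le n^{4n}$ supports of each depth. In this event, therefore,

$$\|\nabla^2(\tilde f-\bar f)\|\le C\sigma Jn^{4n+2}\le n^{-n/2}.$$

The difference $\tilde f-\bar f$ vanishes outside $B_0$, so its modulus is also at most $n^{-n/2}\le\varepsilon$. By Claim 6, $\tilde f/C_0$ is then admissible, if $C_0$ is large enough. All its $\varepsilon$-solutions lie in $B_J$, because $\lambda r^{2J}/32\ge\lambda n^4\varepsilon/32>(C_0+2)\varepsilon$. We run the method on $\tilde f/C_0$. Its output $\hat x$ satisfies

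$$\mathbb P(\hat x\in B_J)\ge1-\gamma/8-o(1). \tag{4.4}$$

Smooth functions of compact support belong to the span of $\mathcal F_n$, and $F_{Q_0}$ is known. So each measurement amounts to a scalar product with the finite array $\theta=(\theta_\nu)$. We orthogonalize the measurement vectors and replace redundant ones by new vectors. The method then chooses orthonormal arrays $u_1,\dots,u_m$ adaptively and receives

$$\langle u_t,s\rangle+\sigma g_t. \tag{4.5}$$

Given the matrices, the seed and the preceding answers, $g_t$ is standard normal.

Call a node $\nu$ *heavy* for $u_t$ if $|(u_t)_\nu|\ge n^{-6n}$. Let $\mathcal L_t$ be the set of centers of the nodes which are heavy for at least one of $u_1,\dots,u_t$. Put $\mathcal L_{m+1}=\mathcal L_m\cup\{\hat x\}$. Each of these lists has at most $mn^{12n}+1\le n^{13n}$ points, and $\mathcal L_t$ is determined before answer $t$ is received.

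Let $T_l$ be the first $t\le m+1$ for which $\mathcal L_t$ meets $B_l$, with $T_l=\infty$ if there is none. Then $T_1\le\dots\le T_J$.

**Claim 7.** Uniformly in $1\le l<J$,

$$\mathbb P\big(T_{l+1}<\infty,\ T_{l+1}-T_l\le D/10\big)\le1-\gamma/2+o(1).$$

Consider a modified experiment. For $t<T_l$, delete from $s$ in (4.5) the entries of depth at least $l$. For $t\ge T_l$, delete only those of depth at least $l+1$.

We have $a_j\in B_i$ whenever $j\ge i$. Hence, for $t<T_{l+1}$, none of the nodes $\nu_j$ whose entries were deleted is heavy for $u_t$. The deletion changes the mean in (4.5) by at most $Jn^{1-6n}$. Two normal laws with variance $\sigma^2$ and means at distance $b$ have total variation distance at most $b/\sigma$. So, given the matrices and the seed, the two experiments can be coupled to give the same answers at all times $t<T_{l+1}$, except with probability at most

$$mJn^{1-6n}/\sigma=o(1).$$

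The event in the claim is determined by these answers, the matrices and the seed. It therefore suffices to bound its probability in the modified experiment.

Fix $Q_1,\dots,Q_{l-1}$. This fixes $B_l$, the node $\nu_l$ and all entries of $s$ of smaller depth. The entry $\Pi_l$ is a known affine function of $Q_l$. Thus the modified answers before time $T_l$ can be generated without access to $Q_l$, and each later answer requires one linear measurement of $Q_l$. With at most $D/10$ such measurements we obtain the list $\mathcal L_t$ for $t=\min\{T_l+\lfloor D/10\rfloor,m+1\}$.

In the event under consideration, this list meets $B_{l+1}$. Its image under $a\mapsto(a-a_l)/r^l$ then contains a point within $r/2$ of $w_{l+1}$, and hence within $r$ of $z_{Q_l}$. By part (b) of the Proposition, this has probability at most $1-\gamma/2$. Claim 7 is proved.

By (4.4) and Claim 7, for every $1\le l<J$,

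$$\mathbb P\big(T_J<\infty,\ T_{l+1}-T_l>D/10\big)\ge\gamma/4.$$

When $T_J<\infty$, the differences $T_{l+1}-T_l$ are nonnegative and their sum is at most $m$. Taking expectations gives $m\ge\gamma(J-1)D/40$. Together with (4.3), this proves the theorem. $\square$

Several questions are not settled by these results:

(i) We do not know whether (1.2) is optimal. The matching bounds (1.3) cover only $\varepsilon\le n^{-4}$.

(ii) For $e^{-n}\le\varepsilon<\exp(-n^{1/300})$, a factor $\ln n$ remains between Theorem 3 and the cost of the center of gravity method. We have not optimized the exponent $1/300$. The dimensions required in Theorems 2 and 3 are far beyond practical ones.

(iii) Both methods are randomized and treat each integral as an exact operation of unit cost. We make no claim about deterministic versions, or about the effect of integration errors, a question raised in [3].

## 5. Appendix: Linear measurements of a random quadratic function

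We keep the notation $D,\lambda,\gamma,r,\mathcal M,p_Q,z_Q$ of Section 4. A method now makes adaptive linear measurements of a matrix $Q$ which is uniformly distributed on $\mathcal M$. Part (a) below is a variant of the lower bounds in [2] and [5]. The argument of [5] also conditions on affine sections, under a Wishart law. Part (b) shows that even a very long list of guesses does not help.

**Proposition.** *Let $n$ be sufficiently large.*

(a) *A method with at most $D/5$ measurements finds a point $x$ with $p_Q(x)\le\min p_Q+n^{-7/2}$ with probability at most $1-\gamma$.*

(b) *Suppose that a method makes at most $D/10$ measurements and returns a list of at most $n^{13n}$ points. Then the list contains a point within distance $r$ of $z_Q$ with probability at most $1-\gamma/2$.*

**Proof:** We begin with a general observation. Let $X$ be uniformly distributed on an origin-symmetric convex body $K\subset\mathbb R^D$, and let $0<t<1$. After $m<D$ adaptive linear measurements of $X$,

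$$\mathbb P\big(X\in(1-t)K\mid\text{seed, answers}\big)\le(1-t)^{D-m}\quad\text{almost surely}. \tag{5.1}$$

To see this, fix the seed, make the measurement vectors orthonormal, and complete them to a basis. By Fubini's theorem and induction, the map from $X$ to its $D$ successive coordinates preserves Lebesgue measure. Given the first $m$ answers, $X$ is therefore uniform on $K\cap E$, where $E$ is the affine subspace determined by them.

Let $E_0$ be the linear subspace parallel to $E$. By convexity,

$$\big((1-t)K\cap E\big)+t(K\cap E_0)\subseteq K\cap E.$$

By symmetry and the Brunn–Minkowski inequality, the central section $K\cap E_0$ has at least the volume of $K\cap E$. If the first summand is nonempty, the same inequality in dimension $D-m$ now gives

$$\operatorname{vol}\big((1-t)K\cap E\big)^{1/(D-m)}\le(1-t)\operatorname{vol}(K\cap E)^{1/(D-m)}.$$

This proves (5.1).

(a) Put $\kappa=\lambda D=10^{-4}$ and $\omega(Q)=\langle(Q+\lambda I)^{-1}e_1,e_1\rangle$, so that $\min p_Q=-\lambda^2\omega(Q)/32$. Suppose that a method fails with probability less than $\gamma$. Run it on $Q$ and on $I-Q$, which is also uniform on $\mathcal M$, and measure the two objective values attained. This takes at most $D/2$ measurements. Let $\mathcal E$ be the event that at least one of these values is at most $-\lambda^2n/8$.

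For $0<t<1$, the set $\{Q:te_1e_1^\top\preceq Q\preceq I\}$ is a translate of $U\mathcal MU$, where $U=\operatorname{diag}(\sqrt{1-t},1,\dots,1)$. Its probability is therefore $(1-t)^{(n+1)/2}$, and $\omega(Q)<1/t$ on it. Taking $t=1/(4n)$ gives $\mathbb P(\omega(Q)\ge4n)\le1/4$. Hence $\mathbb P(\mathcal E)\le1/2$.

Let $\mathcal H$ be the event that $Q$ or $I-Q$ has an eigenvalue below $\lambda$. The body $\mathcal M$ is symmetric about $I/2$, and the complement of $\mathcal H$ is its homothetic copy with ratio $1-2\lambda$. Since $\mathcal E$ is determined by the seed and the answers, (5.1) yields

$$\mathbb P(\mathcal H\setminus\mathcal E)\ge\tfrac12\big(1-(1-2\lambda)^{D/2}\big)\ge\kappa/4. \tag{5.2}$$

On the other hand, the least eigenvalue of $Q$ is below $\lambda$ with probability $1-(1-\lambda)^D\le\kappa$. By orthogonal invariance, its unit eigenvector $v$ is, up to sign, uniformly distributed and independent of the spectrum. Moreover,

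$$\mathbb P(v_1^2<10\lambda n)\le\mathbb P(v_1^2<20\kappa/n)\le\sqrt{20\kappa}.$$

If this eigenvalue is below $\lambda$ and $v_1^2\ge10\lambda n$, then $\omega(Q)\ge v_1^2/(2\lambda)\ge5n$. A successful run then produces the event $\mathcal E$, because $n^{-7/2}\le\lambda^2n/32$. The same reasoning applies to $I-Q$. Consequently

$$\mathbb P(\mathcal H\setminus\mathcal E)\le2\big(\gamma+\kappa\sqrt{20\kappa}\big)<\kappa/5,$$

which contradicts (5.2).

(b) Once the list is formed, draw an independent standard Gaussian $j\times n$ matrix $\Omega$, with $j=\lfloor n/20\rfloor$, and measure $\Omega Q$. This costs $jn\le D/10$ further measurements. Return a point $y$ of the list which minimizes $|\Omega\nabla p_Q(y)|$.

With probability $1-o(1)$ we have $\|\Omega\|\le n/2$. Then every $y$ within distance $r$ of $z_Q$ satisfies $|\Omega\nabla p_Q(y)|\le rn$. On the other hand, for fixed $Q$ and $y$ with $|\nabla p_Q(y)|>n^{-3}$,

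$$\mathbb P\big(|\Omega\nabla p_Q(y)|\le rn\big)\le(rn^4)^j\le n^{-26n}.$$

Take a union bound over the list. Except with probability $o(1)$, if the list contains a point within $r$ of $z_Q$, then the returned point has $|\nabla p_Q(y)|\le n^{-3}$. Its error is then at most $n^{-6}/(2\lambda)\le n^{-7/2}$. By part (a), the probability in (b) is at most $1-\gamma+o(1)\le1-\gamma/2$. $\square$

## References

[1] G. Braun, C. Guzmán and S. Pokutta (2017). Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, *IEEE Transactions on Information Theory*, **63**, 4709-4724. Corrections: **70** (2024), 5408-5409.

[2] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth (2020). The gradient complexity of linear regression, *Conference on Learning Theory*; arXiv:1911.02212.

[3] D. Butnariu and E. Resmerita (2002). Averaged subgradient methods for constrained convex optimization and Nash equilibria computation, *Optimization*, **51**, 863-888.

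[4] K.R. Davidson and S.J. Szarek (2001). Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, Amsterdam, 317-366.

[5] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov (2026). Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems, arXiv:2610.00345.

[6] J.C. Duchi, P.L. Bartlett and M.J. Wainwright (2012). Randomized smoothing for stochastic optimization, *SIAM Journal on Optimization*, **22**, 674-701.

[7] N. Halko, P.G. Martinsson and J.A. Tropp (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions, *SIAM Review*, **53**, 217-288.

[8] P. Kerger (2026). Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values, arXiv:2607.13335.

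[9] T. Lattimore and A. György (2023). A second-order method for stochastic bandit convex optimisation, *Conference on Learning Theory*.

[10] B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection, *Annals of Statistics*, **28**, 1302-1338.

[11] Y.T. Lee and A. Sidford (2013). Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, *IEEE Symposium on Foundations of Computer Science*.

[12] Y.T. Lee, A. Sidford and S.S. Vempala (2018). Efficient convex optimization with membership oracles, *Conference on Learning Theory*; arXiv:1706.07357.

[13] A.S. Nemirovsky and D.B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

[14] Yu. Nesterov and V. Spokoiny (2017). Random gradient-free minimization of convex functions, *Foundations of Computational Mathematics*, **17**, 527-566.

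[15] E. Price and D.P. Woodruff (2013). Lower bounds for adaptive sparse recovery, *ACM-SIAM Symposium on Discrete Algorithms*.

[16] V.Yu. Protasov (1996). Algorithms for approximate calculation of the minimum of a convex function from its values, *Mathematical Notes*, **59**, 69-74.

[17] N.Z. Shor (1985). *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin.

[18] J.F. Traub, G.W. Wasilkowski and H. Woźniakowski (1988). *Information-Based Complexity*, Academic Press, Boston.

[19] P. Yue, L. Yang, C. Fang and Z. Lin (2023). Zeroth-order optimization with weak dimension dependency, *Conference on Learning Theory*.

[20] H. Zhang, C. Zhang, Z. Qi and Z. Lin (2026). Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization, arXiv:2607.16558.
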